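# BILATERAL TRADE WITH A MENU OF FEES: TIGHT REGRET BETWEEN STRONG AND WEAK BUDGET BALANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A broker repeatedly offers one price to a seller and another to a buyer, whose valuations are independent with bounded densities, and sees only whether they trade. The difference between the two prices is the broker's fee. If the fee must be zero, the regret in gains-from-trade is linear in the horizon $T$. If any nonnegative fee is allowed, it is $\widetilde\Theta(T^{2/3})$. We ask what happens when the fee, unless waived, must come from a published menu.

For every $k\ge1$, we prove that the best menu of $k$ fees has minimax regret $\widetilde\Theta(T^{\alpha_k})$, where

$$\alpha_k=\frac23+\frac{1}{9k-3-3(-1/2)^k},\qquad\text{so}\qquad \alpha_1=\frac45,\quad \alpha_2=\frac{14}{19},\quad \alpha_3=\frac{46}{65}.$$

We also show that $\Theta(\log T/\log\log T)$ distinct fees are necessary and sufficient for regret $\widetilde{\mathcal O}(T^{2/3})$, even if they are chosen adaptively. Finally, for two fees that do not depend on $T$ and densities bounded away from zero, the regret exponent is $2\mu/(2\mu+1)$, where $\mu$ is the irrationality exponent of the ratio of the fees.

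## 1 INTRODUCTION

In bilateral trade, a broker tries to move an item from a seller to a buyer who values it more, without knowing either valuation. Incentive and budget constraints rule out doing so perfectly, even for independent valuations (Myerson & Satterthwaite, 1983). Cesa-Bianchi et al. (2024) proposed learning a good posted price instead. In each round the broker offers $p$ to a fresh seller and asks $q$ of a fresh buyer. Its gains-from-trade (GFT) are compared with those of the best fixed price.

Suppose the valuations are independent with bounded densities, and the broker observes only whether a trade took place. Learnability then depends on the *fee* $q-p$. Strong budget balance (SBB) sets the fee to zero and forces linear regret (Cesa-Bianchi et al., 2024). Weak budget balance (WBB) allows every nonnegative fee, and Anonymous (2026) recently showed that the regret then drops to $\widetilde{\mathcal O}(T^{2/3})$. The benchmark charges no fee in either case, so fees are useful only for the information they produce.

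The algorithm of Anonymous (2026) draws its fees from a continuum, at every dyadic scale down to its final resolution. A platform that publishes a few fee tiers, and can otherwise only waive its fee, cannot run it. This leads to our question:

> *How many different fees does a broker need in order to learn, and which ones should it offer?*

Table 1: Minimax regret under one-bit feedback for independent valuations with bounded densities, up to logarithmic factors.

| Positive fees allowed | Regret | Reference |
|---|---|---|
| none (SBB) | $T$ | Cesa-Bianchi et al., 2024 |
| best single fee | $T^{4/5}$ | Thms. 1 and 2 |
| best two fees | $T^{14/19}$ | Thms. 1 and 2 |
| best $k$ fees | $T^{\alpha_k}$ | Thms. 1 and 2 |
| all (WBB) | $T^{2/3}$ | Anonymous, 2026; Cesa-Bianchi et al., 2024 |

### 1.1 Our Contribution and Techniques

We determine the optimal exponent for every menu size, with constants uniform in $k$ (Theorems 1 and 2). Taking $k=\lceil\log T/\log\log T\rceil$ gives the WBB rate of Anonymous (2026), under the same assumptions, with only that many fees. No algorithm attains this rate with asymptotically fewer (Theorem 3). For two fixed fees, the rate is governed by their arithmetic (Theorem 4).

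**A relay estimator.** Under independence, one fee reveals the ratio of the buyer's acceptance probabilities at two prices that differ by that fee. We chain such comparisons in a branching process, where the trades obtained at one step set the quota for the next. This simulates a price pair whose fee is not on the menu. The estimate is unbiased, and its cost and variance are controlled with no lower bound on the trade probability.

**The algorithm.** A dyadic search refines the binary digits of a price from the most significant to the least. With few fees, some digits are much more expensive to change than others. We therefore order the digits by cost. Each fee controls a block of digits, and the optimal menu keeps three blocks under refinement at once. This gives a recurrence with characteristic polynomial $(\lambda-1)^2(2\lambda+1)$, which explains the term $(-1/2)^k$.

**The lower bounds.** Multiplying the seller's acceptance curve by a function, and dividing the buyer's by the same function, is invisible at fee zero. We define a metric on prices that measures the regret needed to detect such a change with a given menu. All our lower bounds follow from bounding the volume of its balls.

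### 1.2 Related Work

The closest work is Anonymous (2026). We use its observations that the fixed side cancels from a ratio of trade probabilities, and that a probe near a good price costs regret proportional to its distance from that price. Chen et al. (2026) earlier chained such ratios in their fractal elimination algorithm for global budget balance. For profit maximization, Brüstle et al. (2026) and Castiglioni et al. (2026) route dyadic decompositions through near-optimal representatives, as our tree also does. None of these algorithms is restricted to a fee menu.

The relay combines inverse binomial sampling (Haldane, 1945) with particle splitting (Kahn & Harris, 1951); see Schmon et al. (2019) for a related use of coin flips. Phased elimination and packings of bump functions are standard for bandits in metric spaces (Kleinberg et al., 2019). The rotation in the proof of Theorem 4 comes from the theory of functions with two periods (Fine & Wilf, 1965). Diophantine approximation also governs estimation rates in boxcar deconvolution (Johnstone & Raimondo, 2004).

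## 2 PRELIMINARIES

**Notation.** Write $[n]=\{1,\dots,n\}$ and fix a constant $M\ge5$. Let $\mathcal F$ contain the product laws on $[0,1]^2$ whose marginal densities are at most $M$. Let $\mathcal F_+\subset\mathcal F$ contain those whose marginal densities lie in $[1/M,M]$. Hidden constants may depend on $M$, but not on $k$ or $T$. We assume $T\ge32$.

**Learning protocol.** The pairs $(s_t,b_t)$ are drawn i.i.d. from an unknown law in $\mathcal F$. In round $t$, the learner posts $0\le p_t\le q_t\le1$ and observes $\mathbb 1\{s_t\le p_t,\ b_t\ge q_t\}$. It knows $T$ and $M$ and may randomize.

**Fee menus.** A *menu* is a set $\mathcal C\subseteq(0,1]$. An algorithm *obeys* $\mathcal C$ if $q_t-p_t\in\mathcal C\cup\{0\}$ in every round. The zero fee is always available and is not counted.

**Benchmark and regret.** Let

$$\mathsf{GFT}(p,q)=\mathbb E[(b-s)\mathbb 1\{s\le p,\ b\ge q\}],\qquad V(z)=\mathsf{GFT}(z,z),\qquad V^\star=\max_z V(z).$$

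The regret is $\mathbb E\sum_t\big(V^\star-\mathsf{GFT}(p_t,q_t)\big)$. Each summand lies in $[0,1]$, because $0\le\mathsf{GFT}(p,q)\le V(p)$ for $p\le q$. The minimax regret of a menu is the least worst-case regret of an algorithm obeying it. In particular, the hard instance may depend on the menu.

**GFT decomposition.** Put $F(p)=\Pr[s\le p]$, $G(q)=\Pr[b\ge q]$ and $A(p,q)=F(p)G(q)$. Splitting $b-s$ at $z$, as in Cesa-Bianchi et al. (2024), gives

$$V(z)=u(z)+v(z),\qquad u(z)=\int_0^zA(x,z)\,dx,\qquad v(z)=\int_z^1A(z,y)\,dy.\tag{1}$$

Moving one price by $\delta$ changes the outcome with probability at most $M\delta$, so $\mathsf{GFT}$ is $M$-Lipschitz in each price. The *mirror map* $(s,b,p,q)\mapsto(1-b,1-s,1-q,1-p)$ preserves fees, feedback and GFT, and exchanges $u$ and $v$. It therefore suffices to explain how to estimate $u$.

**The exponents.** For $j\ge-1$, let $\xi_j=j-\frac23-\frac13(-\frac12)^j$. Thus $\xi_{-1}=\xi_0=-1$, $\xi_1=\frac12$, $\xi_2=\frac54$ and $\xi_3=\frac{19}8$. Whenever all indices are at least $-1$,

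$$\xi_j-\xi_{j-1}=1-(-\tfrac12)^j,\qquad 2\xi_j=\xi_{j-1}+\xi_{j-2}+3,\qquad 2\xi_j-3\xi_{j-1}=-\xi_{j-3}.\tag{2}$$

Given $k$ and $T$, set $B=T^{1/(3\xi_k+1)}$ and $\gamma_j=B^{-\xi_j}$. Since $\alpha_k=(2\xi_k+1)/(3\xi_k+1)$,

$$T\gamma_k=B/\gamma_k^2=T^{\alpha_k}.\tag{3}$$

## 3 LEARNING WITH A MENU OF $k$ FEES

Our menu consists of $\gamma_1,\dots,\gamma_k$, rounded up to powers of two. We begin with the estimator, which turns an estimate $W$ of $A(x,y)$ into an estimate of $A(x,y')$ using only the fees $0$ and $|y-y'|$.

**Algorithm 1** RELAY$(y,y',n,W)$

1. Set $p=\min\{y,y'\}$. Randomly round $nW$ to an adjacent integer $N$, preserving its mean.
2. While fewer than $N$ trades have occurred at $(p,y)$, post $(p,y')$ and then $(p,y)$.
3. Return the number of trades at $(p,y')$, divided by $n$.

A *route* is a sequence of prices $x=y_0,y_1,\dots,y_m=z$ with positive integers $n_1,\dots,n_m$. To run it, let $W_0$ be the trade bit at $(x,x)$, and let $W_e=\text{RELAY}(y_{e-1},y_e,n_e,W_{e-1})$.

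**Lemma 1.** *Suppose that $F(x)\le\beta F(y_e)$ and $G(z)\le\beta G(y_e)$ for $0\le e\le m$, where $\beta\ge1$. Then step $e$ takes at most $2\beta n_e$ rounds in expectation, and*

$$\mathbb E W_m=A(x,z),\qquad \operatorname{Var}W_m\le\beta\Big(1+3\sum_e\frac1{n_e}\Big).$$

*The hypothesis holds with $\beta=1$ whenever the route stays in $[x,z]$.*

**Algorithm overview.** Let $L=\log_2B$, $J_0=0$ and $J_j=\lfloor\xi_jL\rfloor$ for $j\in[k]$. The menu is $\{2^{-J_j}:j\in[k]\}$. Put $J=J_k\ge1$ and $K=2^J$. We use the mirror-symmetric grid $\mathcal G=\{(n-\frac12)/K:n\in[K]\}$, whose points are identified by their first $J$ binary digits.

For $J_{j-1}<i\le J_j$, let $m_i=2^{J_j-i}$. An *$i$-move* changes the current price by $\pm2^{-i}$ through $m_i$ relay steps of size $2^{-J_j}$, each with $n=m_i$. It contributes exactly $1$ to $\sum_e1/n_e$. Its *weight* is $\omega_i=m_i^22^{-i}$, which will measure its regret. List the digits as $i_1,\dots,i_J$ in order of nonincreasing weight.

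The next subroutine estimates $u$ at all prices of an active set $\mathcal A\subseteq\mathcal G$ at once.

**Algorithm 2** SWEEP$(\mathcal A)$

1. Draw $x$ uniformly from $\mathcal G$. Let $W(x)$ be the trade bit at $(x,x)$, and set $W(z)=0$ for $z<x$.
2. Group the active prices $z>x$ by the first digit in which they differ from $x$. For $0\le\ell\le J$, let $\pi_\ell(z)$ be the smallest member of the group of $z$ that agrees with $z$ in digits $i_1,\dots,i_\ell$.
3. For each group, relay $W(x)$ to its smallest member $z$ to obtain $W(z)$. Make one move for each nonzero binary digit of $z-x$, largest move first.
4. For $\ell=1,\dots,J$ and each $z$ with $\pi_\ell(z)=z\ne\pi_{\ell-1}(z)$, relay $W(\pi_{\ell-1}(z))$ to $z$ to obtain $W(z)$. Make one move to flip each differing digit, smallest move first.

**Algorithm 3** MENU-SEARCH

1. Set $\mathcal A=\mathcal G$.
2. For $h=1,\dots,J$:
   - Run $\Theta(J^24^h\log T)$ pairs consisting of a sweep and a mirrored sweep.
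   - For $z\in\mathcal A$, add the two estimates in each pair, and let $\widehat V(z)$ be the median of means of these sums.
   - Keep the prices with $\widehat V(z)\ge\max_{\mathcal A}\widehat V-6\cdot2^{-h}$.
3. Post any surviving price, with fee zero, until the horizon.

The algorithm stops wherever it is when round $T$ ends.

**Theorem 1.** *For every $k\ge1$, MENU-SEARCH obeys a menu of at most $k$ fees and has regret $\mathcal O(T^{\alpha_k}\log^6T)$ on every instance in $\mathcal F$.*

*Proof sketch.* The order of the moves keeps the route to $z$ inside $[x,z]$. It also keeps each $i$-move within $2^{1-i}$ of an active price. Level $\ell$ of a sweep makes at most $2^\ell$ transfers per group, and our menu satisfies $2^\ell\omega_{i_\ell}=\mathcal O(B)$. A sweep over near-optimal prices therefore costs $\widetilde{\mathcal O}(B)$. The total regret is $\widetilde{\mathcal O}(K^2B+T/K)$, and eq. (3) applies. Appendix A gives the details. □

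## 4 LOWER BOUNDS FOR ARBITRARY MENUS

Let $I=[\frac14,\frac13]$. A *landscape* is a $1$-Lipschitz function $\Delta:\mathbb R\to[0,\infty)$ whose zeros in $I$ have measure at least $1/60$. It will describe how suboptimal each price is.

Fix a landscape, a menu $\mathcal C$, and parameters $\tau>0$ and $\kappa\ge1$. A *path* in $\mathbb R$ is a finite sequence of jumps and slides:

- A *jump* between $p$ and $p+c$, with $c\in\mathcal C$, has length $\sqrt{(c+\Delta(p))/\tau}$ in either direction.
- A *slide* between any $y$ and $y'$ has length $\kappa|y-y'|$.

Let $d(x,y)$ be the infimum of the lengths of paths from $x$ to $y$. A *ball* is a set $\{y:d(x,y)<2\}$. Put $\nu_0=10^{-6}$.

**Lemma 2.** *For each landscape there is an instance $\theta_\Delta\in\mathcal F_+$, depending only on $\Delta$, with the following property. Suppose every ball meets $I$ in measure at most $\nu\le\nu_0$. If an algorithm obeys $\mathcal C$ with probability at least $1/2$ under $\theta_\Delta$, then on some instance in $\mathcal F_+$ its regret is*

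$$\Omega\big(\min\{T/\kappa,\ \kappa^2\tau/\nu\}\big).$$

**Theorem 2.** *For every $k\ge1$, every menu of at most $k$ fees has minimax regret $\Omega(T^{\alpha_k})$, already on $\mathcal F_+$.*

*Proof sketch.* Sort the fees in decreasing order, and find the first one, $c_j$, that is at most $\gamma_j$. We choose $\tau$ so that fees above $c_{j-1}$ are too expensive to use within a ball. The landscape has valleys at two scales. The wide valleys limit the distance travelled with $c_{j-1}$. The narrow valleys have a period dividing $c_{j-1}$, so that this fee cannot help the smaller ones cross them. Each ball is then confined to a set of small measure. Appendix B gives the proof, including the case where no such $j$ exists. □

A similar bound holds when no menu is announced.

**Theorem 3.** *An algorithm that charges at most $k$ distinct positive fees on each sample path has regret $\Omega(T^{2/3+1/(36k-6)})$ on some instance in $\mathcal F_+$. Together with Theorem 1, this shows that $\Theta(\log T/\log\log T)$ fees are necessary and sufficient for regret $\widetilde{\mathcal O}(T^{2/3})$.*

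## 5 TWO FEES THAT DO NOT DEPEND ON THE HORIZON

The optimal menus shrink as $T$ grows. We now fix two fees $c,c'>0$ with $c+c'<1$, and allow constants to depend on them. Let $\|\cdot\|$ denote distance to the nearest integer, and put

$$\rho=\frac{c}{c+c'},\qquad \psi(K)=\min_{n\in[K]}\|n\rho\|.$$

For irrational $\rho$, its *irrationality exponent* $\mu$ is the supremum of those $m$ for which $\|n\rho\|<n^{1-m}$ infinitely often. It equals the irrationality exponent of $c/c'$.

**Theorem 4.** *The minimax regret $R_T$ of the menu $\{c,c'\}$ on $\mathcal F_+$ satisfies, for every integer $K\ge1$,*

$$\Omega\Big(\min\Big\{\frac TK,\ \frac{K^2}{\psi(K)^2}\Big\}\Big)\le R_T\le\mathcal O\Big(\frac TK+\frac{K^2\log T}{\psi(K)^2}\Big).$$

*Hence $R_T=\Theta(T)$ if $c/c'$ is rational. Otherwise,*

$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}=\frac{2\mu}{2\mu+1},$$

*where the right side is $1$ if $\mu=\infty$.*

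Almost every ratio has $\mu=2$, as does every algebraic irrational (Roth, 1955). Thus the fees $0.01$ and $0.02$ give linear regret, while $0.01$ and $0.01\sqrt2$ give exponent $4/5$. Appendix C contains the proof.

## REFERENCES

Anonymous. Bilateral trade with independent sellers and buyers: Tight regret under one-bit feedback. Submission to ICLR 2027, 2026.

J. Brüstle, S. Di Gregorio, F. Fusco, and S. Leonardi. Regret bounds for profit maximization in bilateral trade: Learning the best posted-price mechanism. arXiv:2611.08173, 2026.

M. Castiglioni, A. Lunghi, and A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Bilateral trade: A regret minimization perspective. *Mathematics of Operations Research*, 49(1), 2024.

H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. *ICALP*, 2026.

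N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS*, 16, 1965.

J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33, 1945.

I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32, 2004.

H. Kahn and T. E. Harris. Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series*, 12, 1951.

R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *Journal of the ACM*, 66(4), 2019.

R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2), 1983.

K. F. Roth. Rational approximations to algebraic numbers. *Mathematika*, 2, 1955.

S. M. Schmon, A. Doucet, and G. Deligiannidis. Bernoulli race particle filters. arXiv:1903.00939, 2019.

## A DEFERRED PROOFS FOR THE ALGORITHM

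We analyze all procedures on an infinite sequence of rounds. Per-round regret is nonnegative, so stopping at $T$ can only reduce their cost.

### A.1 The Relay Estimator

*Proof of Lemma 1.* Consider a step from $y$ to $y'$ with input $W$ and output $W'$. Assume inductively that $\mathbb EW\le A(x,y)$.

If $A(x,y)=0$, then $W=W'=0$ almost surely and the step takes no rounds. Otherwise $F(p)\ge F(x)/\beta>0$ and $G(y)>0$, so $a=A(p,y)>0$. The expected duration is

$$\frac{2n\,\mathbb EW}{a}\le\frac{2nF(x)}{F(p)}\le2\beta n.$$

Let $a'=A(p,y')$ and $r=a'/a=G(y')/G(y)$. Given $N$, the number of trades at $(p,y')$ is a sum of $N$ independent variables $\operatorname{Bin}(H,a')$, where $H$ is geometric with mean $1/a$. Each has mean $r$ and variance

$$\frac{a'(1-a')}{a}+\frac{a'^2(1-a)}{a^2}\le r+r^2.$$

The rounding has conditional variance at most $nW$. Therefore

$$\mathbb E[W'\mid W]=rW,\qquad \operatorname{Var}(W'\mid W)\le W(r+2r^2)/n.\tag{4}$$

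This completes the induction, and proves the lemma when $A(x,z)=0$.

If $A(x,z)>0$, then every $G(y_e)$ is positive, and $W_e/G(y_e)$ is a martingale with mean $F(x)$. Its initial variance is at most $1/G(x)\le\beta/G(z)$. By eq. (4), its $e$-th increment has variance at most

$$\frac{F(x)}{n_e}\Big(\frac1{G(y_e)}+\frac2{G(y_{e-1})}\Big)\le\frac{3\beta}{n_eG(z)}.$$

Sum these bounds and multiply by $G(z)^2$. The last assertion of the lemma follows from the monotonicity of $F$ and $G$. □

### A.2 The Sweep Subroutine

**Lemma 3.** *For every $\ell\in[J]$, we have $2^\ell\omega_{i_\ell}\le16B$.*

*Proof.* Define blocks $I_1=(0,\xi_1L]$ and $I_j=(\xi_{j-1}L,\xi_jL]$ for $2\le j\le k$. Let $f(y)=2\xi_jL-3y$ on $I_j$. An integer $i\in I_j$ has $\log_2\omega_i=2J_j-3i\le f(i)$. By eq. (2),

$$f(I_j)=\begin{cases}[-\xi_jL,\ L)&j\le3,\\ [-\xi_jL,\ -\xi_{j-3}L)&j\ge4.\end{cases}$$

These images lie below $L$, and images whose indices are congruent modulo $3$ are disjoint. So each real number belongs to at most three of them.

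Let $t=\log_2\omega_{i_\ell}$ and $E=\{f\ge t\}$. Since $f$ has slope $-3$ on each block, $E$ has measure at most $L-t$. The blocks contained in $E$ form an initial segment, and any other block meeting $E$ has $t$ in its image. Hence $E$ is a union of at most four intervals. It contains the integers $i_1,\dots,i_\ell$, so $\ell\le L-t+4$. □

**Lemma 4.** *For each $z\in\mathcal A$, the output of SWEEP satisfies $|\mathbb EW(z)-u(z)|\le1/K$ and $\operatorname{Var}W(z)=\mathcal O(J^2)$. If $V^\star-V\le\delta$ on $\mathcal A$, the sweep has expected regret $\mathcal O(J^3(1+\delta K)B)$.*

*Proof.* Condition on $x$, and call each transfer in lines 3 and 4 a *leg*. After level $\ell$, every price with $\pi_\ell(z)=z$ has been reached. Thus each leg starts from an available estimate, and every active $z>x$ is eventually reached. Its route has at most $J+1$ legs, with increasing endpoints, and each leg has at most $J$ moves.

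*Location of the probes.* A leg in line 3 is increasing. During its $i$-move, the distance to its active endpoint is less than $2^{1-i}$.

Now consider a leg from $y$ to $y'>y$ in line 4. During its $i$-move, all prices agree with the active price $y$ in digits $1,\dots,i-1$. They are therefore within $2^{1-i}$ of $y$. They also retain the prefix that defines the group, so they exceed $x$. The most significant digit in which $y$ and $y'$ differ is flipped last, from $0$ to $1$, so no price exceeds $y'$.

Hence the route to $z$ stays in $[x,z]$, and Lemma 1 applies with $\beta=1$.

*Accuracy.* We obtain $\mathbb E[W(z)\mid x]=\mathbb 1\{x\le z\}A(x,z)$ and $\mathbb E[W(z)^2\mid x]\le2+3J(J+1)$. Since $A(\cdot,z)$ is monotone with values in $[0,1]$, averaging over $x\in\mathcal G$ gives $u(z)$ to within $1/K$.

*Regret.* An $i$-move takes at most $2m_i^2$ rounds in expectation. By Lipschitz continuity, each costs at most $\delta+4M2^{-i}\le(\delta K+4M)2^{-i}$. The move thus costs at most $2(\delta K+4M)\omega_i$.

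Within a group, level $\ell$ has at most $2^\ell$ legs. Their endpoints agree in digits $i_1,\dots,i_{\ell-1}$, so their moves have weight at most $\omega_{i_\ell}$. By Lemma 3, the total weight for the group is at most

$$J\omega_{i_1}+J\sum_{\ell=1}^J2^\ell\omega_{i_\ell}=\mathcal O(J^2B).$$

There are at most $J$ groups, and the initial round costs at most $1$. □

### A.3 Regret Analysis

*Proof of Theorem 1.* We use the standard median-of-means bound, which follows from Chebyshev's and Hoeffding's inequalities. From $\mathcal O(\lceil\sigma^2/\varepsilon^2\rceil\log T)$ i.i.d. samples of variance at most $\sigma^2$, it estimates their mean to within $\varepsilon$ with probability at least $1-T^{-3}$.

Call phase $h$ *successful* if $|\widehat V-V|\le3\cdot2^{-h}$ on its active set. By Lemma 4, the bias is at most $2/K\le2\cdot2^{-h}$. A union bound over prices and phases shows that all phases succeed with probability at least $1-1/T$. Failure therefore contributes at most $1$ to the regret.

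As long as phases succeed, a best grid price survives, and every survivor of phase $h$ has gap at most $12\cdot2^{-h}+M/K=\mathcal O(2^{-h})$. Conditional on success of the earlier phases, Lemma 4 bounds the expected regret of phase $h$ by

$$\mathcal O(J^24^h\log T)\cdot\mathcal O(J^32^{-h}KB).$$

These bounds sum to $\mathcal O(J^5K^2B\log T)$. The final price adds $\mathcal O(T/K)$. Since $1/(2\gamma_k)<K\le1/\gamma_k$ and $J=\mathcal O(\log T)$, eq. (3) gives the theorem. □

## B DEFERRED PROOFS FOR THE LOWER BOUNDS

### B.1 From Small Balls to Regret

*Proof of Lemma 2.* Let $\lambda>0$ be a sufficiently small absolute constant.

**The base instance.** The seller is uniform, so $u(z)=z^2G(z)/2$ and $v(z)=z\int_z^1G$. Start with the buyer curve $G_0$ below. Its GFT curve $V_0$ follows from eq. (1).

| | $[0,\frac14]$ | $[\frac14,\frac12]$ | $[\frac12,1]$ |
|---|---|---|---|
| $48\,G_0(z)$ | $48-124z$ | $z^{-2}+4z$ | $12(1-z)$ |
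| $V_0(z)$ | $z(1-2z)/4$ | $1/32$ | $z(1-z)/8$ |

This buyer has density in $[\frac14,\frac{31}{12}]$. On $I$, it gives $v-u=(\frac12-4z^3)/48>1/144$. Define

$$H(z)=\int_z^1(1-y)\Delta(y)\,dy,\qquad G_1(z)=2z^2(1-z)\Delta(z)-4zH(z).$$

Since $\Delta\le1$ on $[0,1]$, the function $G_1$ is Lipschitz with an absolute constant. Also $G_1(0)=G_1(1)=0$ and $\int_z^1G_1=2z^2H(z)$.

Let $\theta_\Delta$ have buyer curve $G=G_0-\lambda G_1$. For small $\lambda$, its density lies in $[0.24,2.6]$, we have $v-u\ge1/200$ on $I$, and $A(p,q)\le\max\{\frac14,G(\frac14)\}\le\frac12$ for $p\le q$. Moreover,

$$V(z)=V_0(z)-\lambda z^4(1-z)\Delta(z).$$

So $V^\star=1/32$, attained at every zero of $\Delta$ in $I$. We claim that

$$V^\star-\mathsf{GFT}(p,q)=\Omega\big(q-p+\Delta(p)\big)\qquad\text{for all }p\le q.\tag{5}$$

For $p\notin[\frac18,\frac34]$, the left side is at least $1/128$. For the remaining $p$, we have $V^\star-V(p)=\Omega(\Delta(p))$ and

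$$V(p)-\mathsf{GFT}(p,q)=\mathbb E[(b-s)\mathbb 1\{s\le p\le b<q\}]\ge\frac{p^2}2\cdot\frac{q-p}5.$$

**The alternatives.** By the volume hypothesis, we can greedily choose $P=\lceil1/(60\nu)\rceil\ge16000$ zeros $z_i\in I$ of $\Delta$ at pairwise distance at least $2$. Put $\varphi_i=\max\{0,1-d(\cdot,z_i)\}$. These functions are $\kappa$-Lipschitz and are positive on disjoint sets.

Fewer than $P/4$ of them have $\int_0^1\varphi_i>4/P$, and at most two are positive at $0$ or $1$. Discard these, leaving at least $P/2$ indices. With $\varepsilon=\lambda/\kappa$, let instance $i$ have

$$F_i=Fe^{\varepsilon\varphi_i},\qquad G_i=Ge^{-\varepsilon\varphi_i}.$$

The endpoint values are unchanged, and $|\varepsilon\varphi_i'|\le\lambda$ almost everywhere. For small $\lambda$, these are therefore valid instances with densities in $[\frac15,5]$. By eq. (1),

$$\big|V_i(z)-e^{-\varepsilon\varphi_i(z)}u(z)-e^{\varepsilon\varphi_i(z)}v(z)\big|\le4\varepsilon\int_0^1\varphi_i\le\frac{16\varepsilon}P.$$

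Using $e^y\ge1+y$, we get $V_i(z_i)\ge\frac1{32}+\frac{\varepsilon}{200}-\frac{16\varepsilon}P$. If $\varphi_i(p)=0$, then $V_i(p)\le\frac1{32}+\frac{16\varepsilon}P$. Under instance $i$, every round with $\varphi_i(p_t)=0$ thus costs at least $\varepsilon/400$.

**Information.** Let $\sigma$ be the number of rounds before the first fee outside $\mathcal C\cup\{0\}$, with $\sigma=T$ if there is none. Consider the algorithm's random seed together with the first $\sigma$ rounds. Let $\mathrm{KL}_i$ be the divergence of their law under $\theta_\Delta$ from their law under instance $i$.

Instance $i$ multiplies $A(p,q)\le\frac12$ by $e^{\varepsilon(\varphi_i(p)-\varphi_i(q))}$. By the Bernoulli bound $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$, one round contributes $\mathcal O(\varepsilon^2(\varphi_i(p)-\varphi_i(q))^2)$. For a permitted pair, at most two indices contribute, and each satisfies

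$$(\varphi_i(p)-\varphi_i(q))^2\le d(p,q)^2\le\frac{q-p+\Delta(p)}\tau.$$

The chain rule and eq. (5) give $\sum_i\mathrm{KL}_i=\mathcal O(\varepsilon^2R/\tau)$, where $R$ is the regret under $\theta_\Delta$.

If the average of the $\mathrm{KL}_i$ exceeds $1/32$, then $R=\Omega(P\tau/\varepsilon^2)=\Omega(\kappa^2\tau/\nu)$, and we are done.

Otherwise, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$. Let $N_i$ count the rounds $t\le\sigma$ with $\varphi_i(p_t)=0$. By disjointness, the average of the $N_i$ is at least $\sigma/2$, whose expectation under $\theta_\Delta$ is at least $T/4$. Hence some $i$ has $\mathbb E_iN_i\ge T/8$. The regret on that instance is $\Omega(T/\kappa)$. □

### B.2 Menus of $k$ Fees

Let $o$ be the midpoint of $I$. For $r>0$, define the $r$-periodic function

$$\Delta_r(y)=\max\{0,\ \operatorname{dist}(y,o+r\mathbb Z)-3r/8\}.$$

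It is positive on at most a $2/5$ fraction of any interval centered at $o$. Since $|I|=1/12$, the function $\max\{\Delta_r,\Delta_w\}$ is a landscape for all $r,w>0$.

**Lemma 5.** *Suppose a path has length less than $2$ with respect to $\Delta_r$, and its jumps have size at most $g$. Then its endpoints differ by at most $r+16/\kappa+64g\sqrt{\tau/r}$.*

*Proof.* The set $U=\{\Delta_r\ge r/16\}$ has measure $r/8$ in each period. If the endpoints differ by $D$, the segments spanned by the jumps and slides cover measure at least $(D-r)/8$ of $U$.

The slides cover at most $2/\kappa$ in total. If the segment $[p,p+c]$ of a jump meets $U$, Lipschitz continuity gives $c+\Delta_r(p)\ge r/16$. That jump has length at least $\frac14\sqrt{r/\tau}$, so there are at most $8\sqrt{\tau/r}$ such jumps. Each covers at most $g$. Thus $(D-r)/8\le2/\kappa+8g\sqrt{\tau/r}$. □

*Proof of Theorem 2.* Adding fees only helps the learner, so let the menu be $c_1>\dots>c_k$. Let $j$ be the least index in $[k]$ with $c_j\le\gamma_j$, or $j=k$ if there is none. Put $a=c_{j-1}$, with the convention $c_0=\gamma_0=B$. Then $a\ge\gamma_{j-1}$.

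For an absolute constant $\eta\le1/2$ chosen below, set

$$\tau=\eta^3\gamma_{j-2},\qquad \kappa=\frac1{\eta\gamma_k},\qquad r_0=(\gamma_j^2\tau)^{1/3},\qquad w=(a^2\tau)^{1/3}.$$

The sequence $(\gamma_i)$ is nonincreasing, so $1/\kappa\le r_0\le w$. By eq. (2), $2(\xi_j-\xi_{j-1})\ge\frac32\ge\xi_{j-1}-\xi_{j-2}$, which gives $r_0\le\gamma_{j-1}\le a$. Hence $r=a/\lceil a/r_0\rceil$ lies in $[r_0/2,r_0]$. We use the landscape $\Delta=\max\{\Delta_r,\Delta_w\}$. Until $\eta$ is fixed, hidden constants do not depend on it.

Fix $x$, and consider a path of length less than $2$ from $x$ to $y$.

*The wide valleys.* Fees above $a$ exist only when $j\ge3$, and are then at least $\gamma_{j-2}$. A jump of that size has length at least $\eta^{-3/2}>2$, so the path contains none. Since $a\sqrt{\tau/w}=w$, Lemma 5 applied to $\Delta_w$ gives $|y-x|\le81w$.

*The narrow valleys.* Delete all jumps of size $a$, and translate the remaining pieces to form a path starting at $x$. It ends at some $y'\equiv y\pmod a$. Because $\Delta_r$ is $a$-periodic, this path has length less than $2$ with respect to $\Delta_r$. Its jumps have size at most $c_j$, and $\sqrt{\tau/r_0}=r_0/\gamma_j$. Lemma 5 gives

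$$|y'-x|=\mathcal O\big(r_0(1+c_j/\gamma_j)\big).\tag{6}$$

We claim that $y'$ lies in a set $E$ of measure $\mathcal O(r_0)$ that does not depend on the path. If $c_j\le\gamma_j$, this is eq. (6). Otherwise $j=k$ and only one jump size remains. Then $y'=x+nc_k+e$ for an integer $n$, where the slides contribute $|e|\le2/\kappa$. By eq. (6), $|n|=\mathcal O(r_0/\gamma_k)$. Such points occupy measure $\mathcal O((1+r_0/\gamma_k)/\kappa)=\mathcal O(r_0)$.

*Volume.* The ball around $x$ lies in $(E+a\mathbb Z)\cap[x-81w,x+81w]$, which has measure $\mathcal O(r_0(1+w/a))$. Both $1$ and $w/a$ are at most $(\gamma_{j-2}/\gamma_{j-1})^{1/3}$. By eq. (2), $\gamma_j^2=\gamma_{j-1}\gamma_{j-2}/B^3$. So, for an absolute constant $C$, every ball has measure at most

$$\nu=C\eta\Big(\frac{\gamma_j^2\gamma_{j-2}^2}{\gamma_{j-1}}\Big)^{1/3}=\frac{C\eta\,\gamma_{j-2}}B\le C\eta.$$

Choose $\eta$ so that $C\eta\le\nu_0$. Then $\tau/\nu=\Omega(B)$. Lemma 2 and eq. (3) give regret $\Omega(\min\{T\gamma_k,B/\gamma_k^2\})=\Omega(T^{\alpha_k})$. □

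### B.3 Adaptively Chosen Fees

*Proof of Theorem 3.* Take $\Delta=0$ and $D=T^{1/(12k-2)}$. On each sample path, the fees meet at most $k$ of the $2k$ disjoint windows $(D^{-2j},D^{2-2j}]$, $j\in[2k]$. So some window $j$ is avoided with probability at least $1/2$ under $\theta_\Delta$. Let $\mathcal C$ be its complement in $(0,1]$, and set

$$\eta=\nu_0/4,\qquad \tau=\eta^2D^{2-2j},\qquad \kappa=D^{4k-1}/\eta.$$

Jumps above the window have length greater than $2$. Slides, and jumps below the window, travel at most $\eta D^{1-2j}$ per unit of length. Balls therefore have measure at most $\nu=4\eta D^{1-2j}\le\nu_0$. Lemma 2 gives regret $\Omega(D^{8k-1})=\Omega(T^{2/3+1/(36k-6)})$.

This is $\widetilde{\mathcal O}(T^{2/3})$ only if $k=\Omega(\log T/\log\log T)$. Conversely, $\alpha_k=2/3+\mathcal O(1/k)$, so Theorem 1 with $k=\lceil\log T/\log\log T\rceil$ attains that rate. □

## C DEFERRED PROOFS FOR TWO FIXED FEES

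*Proof of Theorem 4.* Write $S=c+c'$ and $\psi=\psi(K)$.

**Lower bound.** Let $n\in[K]$ attain $\psi$. Take

$$\Delta=0,\qquad \eta=\nu_0/8,\qquad \kappa=\frac K{\eta S},\qquad \tau=\frac{\eta^2\min\{c,c'\}}{\psi^2},$$

with $\tau$ arbitrarily large if $\psi=0$. Either kind of jump moves the phase $ny/S\bmod1$ by distance $\psi$. Hence both jumps and slides move the phase by at most $\eta$ per unit of length.

A ball therefore lies in a periodic set of density $4\eta$ and period $S/n<1$. It meets $I$ in measure at most $8\eta=\nu_0$. Lemma 2 gives the lower bound. For rational $\rho$, a fixed $K$ has $\psi(K)=0$, so the regret is linear.

**Upper bound.** We may assume $\psi>0$ and $K\le T$. Let

$$\zeta=\min\{c,\ (1-S)/2,\ 1/(8M^3)\},\qquad Y=[\zeta,1-\zeta].$$

Since $V(z)\le M\min\{z,1-z\}$ and $V(\frac12)\ge1/(8M^2)$, the interval $Y$ contains an optimal price. On $Y$, both $F$ and $G$ are at least $\zeta/M$.

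Let $Q=\lceil1/\psi\rceil$. Dirichlet's theorem gives coprime integers $l,n$ with $1\le n\le Q$ and $|n\rho-l|<1/Q\le\psi$. By the definition of $\psi$, this forces $n>K$. For $0\le i<n$, the point $i\rho$ is within $1/n$ of $il/n$. Thus $0,\rho,\dots,Q\rho$ meet every arc of length $3/K$ in $\mathbb R/\mathbb Z$.

A sweep now draws $x$ uniformly from $[0,1]$. If $x>1-\zeta$, it returns zero at every price in $Y$. Otherwise it runs the following tree of relay steps from $x$, each with parameter $Q$:

1. Move into $[\zeta,\zeta+S)$ by steps of size $c$.
2. Make $Q$ steps, adding $c$ when the current price is below $\zeta+c'$ and subtracting $c'$ otherwise. This rotates that interval by a fraction $\rho$ of its length.
3. From each point of this orbit, add $c$ repeatedly for as long as the price stays in $Y$.

The tree has $\mathcal O(Q)$ steps. Its vertices, except possibly $x$, lie in $Y$ and are $\mathcal O(1/K)$-dense there. Lemma 1 therefore applies with $\beta=M/\zeta$.

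Fix a symmetric grid of $K+1$ equally spaced prices spanning $Y$. At each grid price $z$, return $\mathbb 1\{x\le z\}$ times the estimate at the vertex nearest to $z$. This estimates $u(z)$ with bias $\mathcal O(1/K)$ and variance $\mathcal O(1)$. The sweep takes $\mathcal O(Q^2)$ rounds in expectation.

Run $\mathcal O(K^2\log T)$ sweeps and as many mirrored sweeps, apply median of means, and commit to the best estimated price. With probability $1-\mathcal O(1/T)$, its gap is $\mathcal O(1/K)$. The regret is $\mathcal O(K^2Q^2\log T+T/K)$.

**The exponent.** If $m>\mu$, then $\psi(K)=\Omega(K^{1-m})$. Choosing $K=\lceil T^{1/(2m+1)}\rceil$ gives $R_T=\widetilde{\mathcal O}(T^{2m/(2m+1)})$.

If $1<m<\mu$, then $\psi(K)\le K^{1-m}$ for infinitely many $K$. At the horizons $T=\lceil K^{2m+1}\rceil$, the lower bound is $\Omega(T^{2m/(2m+1)})$. Letting $m\to\mu$ completes the proof. □

## D CONCLUSION AND FUTURE WORK

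The number of available fees interpolates between linear regret under SBB and $T^{2/3}$ regret under WBB. We have determined the exponent, and an optimal menu up to logarithmic factors, for each menu size.

The exact exponents concern menus that are published before the instance is chosen. If the $k$ fees may be selected at random or during play, Theorems 1 and 3 show that the exponent is $2/3+\Theta(1/k)$, but they do not determine its value. Another open case is a broker that may never waive its fee, since each relay step uses a zero-fee probe.
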